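# On the Leading Constant in the Recursive Teaching Dimension of VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The *recursive teaching dimension* (RTD) of a concept class $\mathcal C\subseteq\{0,1\}^n$ is the number of labeled examples a teacher needs when concepts are taught and discarded in the best possible order. Among classes of VC dimension $d$, its largest value was recently shown to be $\Theta(d^2)$. For large $d$, a bound in terms of $d$ alone can therefore be improved only by a constant factor.

We prove that every class of VC dimension $d$ satisfies $\mathrm{RTD}(\mathcal C)\le 10.3\,(d+3)^2$. This lowers the leading constant $39.3752$ of Hu, Wu, Li and Wang by a factor of more than $3.8$. For every $d\ge7$ it improves both their bound and the exponential bound of Chen, Cheng and Tang. The proof finds a large star inside each round of the greedy teaching procedure, and uses these stars to drive down a weighted count of shattered sets.

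## 1 Introduction

How many examples it takes to learn a concept depends on who chooses them. When they are random, the answer is governed by the VC dimension [VC71, BEHW89]. A class $\mathcal C\subseteq\{0,1\}^n$ *shatters* a set $S\subseteq[n]$ if all $2^{|S|}$ strings occur among the projections $c|_S$ with $c\in\mathcal C$. The size of a largest shattered set is denoted by $\mathrm{VCD}(\mathcal C)$.

When a teacher chooses the examples, the goal is to rule out all concepts but one. A *teaching set* for $c$ in $\mathcal C$ is a set of indices on which no other concept of $\mathcal C$ agrees with $c$ [GK95]. Zilles et al. [ZLHZ11] allow the teacher and the learner to set aside easy concepts first, which leads to the following parameter.

**Definition 1.** $\mathrm{RTD}(\mathcal C)$ is the least $t$ for which $\mathcal C$ can be emptied by repeatedly deleting a concept that has a teaching set of size at most $t$ in the current class.

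The next example introduces the structure behind our proof.

**Example 2.** The *star* on an index set $U$ consists of the all-zero string and the $|U|$ strings with a single $1$. Consider the product of the stars on disjoint nonempty sets $U_1,\dots,U_L$. It shatters exactly the sets that meet each $U_j$ at most once, so its VC dimension is $L$. We will see that $L$ rounds of greedy teaching produce an imperfect copy of this product, in which each $U_j$ depends on the labels chosen in the earlier blocks.

Simon and Zilles [SZ15] asked whether RTD is at most linear in $d=\mathrm{VCD}(\mathcal C)$. Moran et al. [MSWY15] proved a bound of $O(d2^d\log\log|\mathcal C|)$. Chen, Cheng and Tang [CCT16] obtained the first bound in terms of $d$ alone, namely $2^{d+1}(d-2)+d+4$. Hu, Wu, Li and Wang [HWLW17] then proved
$$\mathrm{RTD}(\mathcal C)\le 39.3752\,d^2-3.6330\,d .$$
Recent preprints of Chen, Liang and Wang [CLW26] and of Hanneke and Shaeiri [HS26] construct classes with $\mathrm{RTD}(\mathcal C)=\Omega(d^2)$; see also the announcement [B+26]. Hanneke and Shaeiri also prove a bound of $O(d\log(1+\ell/d))$ for classes of Littlestone dimension $\ell$, but $\ell$ is not bounded in terms of $d$. To our knowledge, the leading constant of [HWLW17] has not been improved before.

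### 1.1 Our Results

We show (Theorem 3) that $\mathrm{RTD}(\mathcal C)\le10.3\,(d+3)^2$. This is below the bounds of both [CCT16] and [HWLW17] for all $d\ge7$. The same bound follows for the no-clash teaching dimension, which never exceeds RTD [KSZ19].

The teaching set comes from the greedy procedure behind [Kuh99, MSWY15, CCT16, HWLW17], which is studied in its own right in [CPZ25]. Each round reveals a bounded number of examples that leave as few concepts as possible, but at least one. Our contribution is a new analysis of this procedure. It does not count projections or use Sauer's lemma. Instead, it counts, with weights, the shattered sets that contain at most one index from each round.

Several ingredients come from earlier work. The exchange argument for a smallest subclass is the one used in the four papers just cited. The connection between minimal teaching sets and stars appears in Hanneke and Yang [HY15]. Comparing the sets shattered on the two sides of an index is the idea behind Pajor's lemma [Paj85], and Alon et al. [AHHM21] use a weighted count of shattered sets as a potential to disambiguate partial classes. The new steps are a Pajor-type inequality for short samples from a star (Lemma 6) and its adaptive use across the greedy rounds (Lemma 4).

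## 2 Upper Bound on the Recursive Teaching Dimension

Our goal is the following theorem.

**Theorem 3.** *Every class $\mathcal C\subseteq\{0,1\}^n$ with $\mathrm{VCD}(\mathcal C)=d$ satisfies $\mathrm{RTD}(\mathcal C)\le10.3\,(d+3)^2$.*

Write $\mathrm{TS}_{\min}(\mathcal C)$ for the smallest size of a teaching set of any concept in $\mathcal C$. Deleting concepts cannot raise the VC dimension, so it is enough to bound $\mathrm{TS}_{\min}$ for all nonempty classes of VC dimension at most $d$. We do this with a lemma whose parameters are chosen in Section 3. Define
$$w(1)=2,\qquad w(a)=\frac{a^a}{(a-1)^{a-1}}\quad\text{for integers }a\ge2 .$$

**Lemma 4.** *Let $\mathcal C$ be a nonempty class with $\mathrm{VCD}(\mathcal C)\le d$. For $j\in[L]$, let $m_j\ge a_j\ge1$ be integers, and put*
$$w_j=w(a_j),\qquad x_j=a_1+\dots+a_{j-1},\qquad k_j=x_j+m_j .$$
*Suppose that for some $z\in(0,1]$,*
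$$\prod_{j=1}^L\frac{w_j\,(m_j-a_j+1)}{m_j+z\,(w_j-1)\,k_j}>z^{-d}.\tag{1}$$
*Then $\mathrm{TS}_{\min}(\mathcal C)\le k_1+\dots+k_L$.*

To explain the idea, we first recall the earlier proofs. Suppose that $k$ examples cut out a smallest nonempty subclass. A pattern on $x$ further indices that selects a nonempty proper part of this subclass cannot force $x$ of the $k$ labels. If it did, trading those labels for the pattern would give a smaller subclass at the same cost. Chen, Cheng and Tang apply this to every pattern on a shattered set, which requires exponentially large $k$. Hu et al. apply it on average: one of the $k$ indices multiplies the number of patterns by at least about $2-x/k$. Sauer's lemma then limits the number of rounds.

We extract more from the same exchange. For each pattern, all but fewer than $x$ of the $k$ indices carry a whole star. We build just one pattern, visiting the rounds in reverse order, and in round $j$ we extend it by $a_j$ examples from the star available at that moment. These examples divide our weighted count of shattered sets by almost $w_j$. Since they all come from the star, none is spent on a label that is already forced.

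We need some notation. A *sample* is a set $p\subseteq[n]\times\{0,1\}$ of labeled examples. For a class $\mathcal D$, let
$$\mathcal D[p]=\{c\in\mathcal D: c_i=b\text{ for all }(i,b)\in p\}.$$
A sample $K$ is *$k$-optimal* for $\mathcal D$ if it minimizes $|\mathcal D[K]|$ subject to $|K|\le k$ and $\mathcal D[K]\ne\emptyset$. Every nonempty class has such a sample. A nonempty class shatters the empty set, and the empty class shatters no set.

**Lemma 5.** *Let $K$ be $k$-optimal for $\mathcal D$, let $Y$ be its set of indices, and suppose that $|\mathcal D[K]|\ge2$.*

*(a) We have $|Y|=k$, and no index of $Y$ is constant on $\mathcal D$.*

*(b) Assume that all labels in $K$ are $0$. Let $0\le x<k$ be an integer, and let $p$ be a sample with $|p|\le x+1$ and $\emptyset\ne\mathcal D[K\cup p]\ne\mathcal D[K]$. Then there is a set $U\subseteq Y$ of size $k-x$ such that the projection of $\mathcal D[p]$ on $U$ contains the star on $U$.*

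*Proof.* If (a) fails, then $\mathcal D[K]=\mathcal D[K']$ for a sample $K'$ with fewer than $k$ examples. Add to $K'$ an example at an index where two concepts of $\mathcal D[K]$ differ. The resulting subclass is nonempty and smaller, contradicting optimality.

For (b), call $V\subseteq Y$ *sufficient* if every concept of $\mathcal D[p]$ that vanishes on $V$ also vanishes on $Y$. The set $Y$ is sufficient. Let $V$ be an inclusion-minimal sufficient set. Then
$$\mathcal D[p\cup(V\times\{0\})]=\mathcal D[K\cup p]$$
is a nonempty proper subset of $\mathcal D[K]$. Optimality gives $|p|+|V|\ge k+1$, and hence $|V|\ge k-x$.

Fix $y\in V$. By minimality, some $c\in\mathcal D[p]$ vanishes on $V\setminus\{y\}$ but not on $Y$. Since $V$ is sufficient, $c_y=1$. Also, every concept of $\mathcal D[K\cup p]$ vanishes on $V$. So the projection of $\mathcal D[p]$ on $V$ contains the star, and any $U\subseteq V$ of size $k-x$ will do. □

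Call a sample with indices in $U$ *admissible* if it is consistent with some string of the star on $U$.

**Lemma 6.** *Let $|U|=m\ge a\ge1$ and $w=w(a)$. There is a random admissible sample $\pi$ with $|\pi|\le a$ such that, for every class $\mathcal D$ and every set $S$ disjoint from $U$,*
$$\frac{w(m-a+1)}m\,\Pr\big[\mathcal D[\pi]\text{ shatters }S\big]\le\mathbf 1[\mathcal D\text{ shatters }S]+\frac{w-1}m\sum_{y\in U}\mathbf 1[\mathcal D\text{ shatters }S\cup\{y\}].\tag{2}$$

*Proof.* If $a=1$, let $\pi$ consist of one uniformly random element of $U\times\{0,1\}$. If $a\ge2$, draw $y_1,\dots,y_a$ independently and uniformly from $U$, condition on the event $y_1\notin\{y_2,\dots,y_a\}$, and let
$$\pi=\{(y_1,1),(y_2,0),\dots,(y_a,0)\}.$$
By a union bound, the event has probability at least $(m-a+1)/m>0$. In both cases $\pi$ is admissible.

If $\mathcal D$ does not shatter $S$, both sides of (2) vanish, so assume that it does. For $b\in\{0,1\}$, let $A_b$ be the set of $y\in U$ such that $\mathcal D[\{(y,b)\}]$ shatters $S$. Then $\mathcal D$ shatters $S\cup\{y\}$ exactly when $y\in A_0\cap A_1$. Put
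$$t=|A_0|/m,\qquad\beta=|A_0\cap A_1|/m .$$
We have $|A_1|/m\le1-t+\beta$, and the right side of (2) equals $1+(w-1)\beta$.

For $a=1$, the left side of (2) is $(|A_0|+|A_1|)/m\le1+\beta$, as required.

For $a\ge2$, if $\mathcal D[\pi]$ shatters $S$ then $y_1\in A_1$ and $y_2,\dots,y_a\in A_0$. Before conditioning, this has probability at most $(1-t+\beta)t^{a-1}$. It therefore suffices to show that
$$w\,(1-t+\beta)\,t^{a-1}\le1+(w-1)\beta\qquad\text{for all }t,\beta\in[0,1].$$
Both sides are affine in $\beta$, so we check the endpoints. At $\beta=0$, the function $(1-t)t^{a-1}$ has maximum $1/w$, attained at $t=(a-1)/a$. At $\beta=1$, we have $(2-t)t^{a-1}\le(2-t)t\le1$. □

With these two tools we can analyze the greedy procedure.

*Proof of Lemma 4.* Set $\mathcal C_L=\mathcal C$. For $j=L,L-1,\dots,1$, choose a $k_j$-optimal sample $K_j$ for $\mathcal C_j$, let $Y_j$ be its set of indices, and set $\mathcal C_{j-1}=\mathcal C_j[K_j]$. If $\mathcal C_0$ consists of one concept, then $Y_1\cup\dots\cup Y_L$ is a teaching set for it in $\mathcal C$, and the lemma follows. Suppose instead that $|\mathcal C_0|\ge2$. We will contradict (1).

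By Lemma 5(a), $|Y_j|=k_j$ and no index of $Y_j$ is constant on $\mathcal C_j$. For $i>j$, every index of $Y_i$ is constant on $\mathcal C_j$. Hence the sets $Y_j$ are pairwise disjoint. Complementing a coordinate changes neither shattered sets nor teaching sets, so we may assume that all labels in $K_1,\dots,K_L$ are $0$. Pick an index $y_0$ that is not constant on $\mathcal C_0$, and put $p_1=\{(y_0,0)\}$.

Give every index of $Y_j$ the weight $\rho_j=(w_j-1)/m_j$, and let $\rho(S)$ be the product of the weights of the indices in $S$. Let $\mathcal S_j$ be the family of subsets of $Y_j\cup\dots\cup Y_L$ that meet each $Y_i$ at most once. In particular, $\mathcal S_{L+1}=\{\emptyset\}$. For a sample $p$, define
$$\Phi_j(p)=\sum_{S\in\mathcal S_j}\rho(S)\,\mathbf 1\big[\mathcal C[p]\text{ shatters }S\big].$$
Note that this definition uses the whole class $\mathcal C$, and not $\mathcal C_j$. Every shattered set has size at most $d$, and $z\le1$, so
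$$\Phi_1(p_1)\le\sum_{S\in\mathcal S_1}z^{|S|-d}\rho(S)=z^{-d}\prod_{j=1}^L(1+z\rho_jk_j).\tag{3}$$

We construct samples $p_1\subseteq p_2\subseteq\dots\subseteq p_{L+1}$ such that
$$|p_j|\le1+a_1+\dots+a_{j-1}\quad\text{and}\quad\mathcal C_{j-1}[p_j]\ne\emptyset\qquad(1\le j\le L+1),\tag{4}$$
$$\frac{w_j(m_j-a_j+1)}{m_j}\,\Phi_{j+1}(p_{j+1})\le\Phi_j(p_j)\qquad(1\le j\le L).\tag{5}$$

The sample $p_1$ satisfies (4). Suppose that $p_j$ has been constructed for some $j\le L$. The class $\mathcal C_j[K_j\cup p_j]=\mathcal C_{j-1}[p_j]$ is nonempty by (4). It is a proper subset of $\mathcal C_{j-1}$, because $\mathcal C_0\subseteq\mathcal C_{j-1}$ contains a concept with label $1$ at $y_0$. Lemma 5(b) therefore applies with $\mathcal D=\mathcal C_j$, $K=K_j$, $p=p_j$ and $x=x_j$. It gives a set $U\subseteq Y_j$ of size $m_j$ such that
$$\mathcal C_j[p_j\cup\pi]\ne\emptyset\quad\text{for every admissible sample }\pi\text{ on }U.\tag{6}$$

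Let $\pi$ be the random sample of Lemma 6 for this $U$ and $a=a_j$. Apply (2) with $\mathcal D=\mathcal C[p_j]$, multiply by $\rho(S)$, and sum over $S\in\mathcal S_{j+1}$. The sets $S$ and $S\cup\{y\}$ on the right are distinct members of $\mathcal S_j$, and each appears with its own weight. Thus
$$\frac{w_j(m_j-a_j+1)}{m_j}\;\mathbb E\big[\Phi_{j+1}(p_j\cup\pi)\big]\le\Phi_j(p_j).$$
Choose an outcome $\pi$ whose value is at most the expectation, and put $p_{j+1}=p_j\cup\pi$. Then (5) holds, and (4) for $j+1$ follows from (6) and $|\pi|\le a_j$.

Finally, $\mathcal C[p_{L+1}]$ is nonempty by (4), so $\Phi_{L+1}(p_{L+1})=1$. Chaining the inequalities (5) and using (3), we get
$$\prod_{j=1}^L\frac{w_j(m_j-a_j+1)}{m_j}\le z^{-d}\prod_{j=1}^L\frac{m_j+z(w_j-1)k_j}{m_j}.$$
This contradicts (1). □

## 3 Choice of Parameters in the Upper Bound

It remains to satisfy (1) while keeping $\sum_jk_j$ small. Throughout this section $z=1/13$. For an integer $a\ge1$ and a real $u>1$, define
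$$g(a,u)=\ln w(a)-\ln\left(1+\frac{w(a)-1}{13}\cdot\frac u{u-1}\right).$$
The next lemma says that a round with $k_j\approx ux_j$ contributes at least $g(a_j,u)$ to the logarithm of the product in (1).

**Lemma 7.** *Let $a\in\{1,2,3,4,8\}$, $w=w(a)$ and $u>1$, and let $x\ge0$ be an integer. Put*
$$m=\lceil(u-1)(x+a+4)\rceil+a-1,\qquad k=x+m .$$
*Then $m\ge a$, $\;k\le ux+u(a+4)-4$, and*
$$\frac{w(m-a+1)}{m+z(w-1)k}\ge e^{g(a,u)} .$$

*Proof.* The ceiling is at least $1$, so $m\ge a$. Also,
$$k\le x+(u-1)(x+a+4)+a=ux+u(a+4)-4 .$$

Let $\gamma=(w-1)/13$. The five possible values of $w$ are $2$, $4$, $27/4$, $256/27$ and $8^8/7^7=20.37\ldots$, and in each case $(a-1)/\gamma\le5$. Hence
$$\frac{m-a+1}{u-1}\ge x+a+4\ge x+(a-1)\Big(1+\frac1\gamma\Big).$$
Multiplying by $\gamma$ and adding $(1+\gamma)(m-a+1)$ to both sides gives
$$(m-a+1)\Big(1+\frac{\gamma u}{u-1}\Big)\ge\gamma x+(1+\gamma)m=m+\gamma k .$$
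This is the last claim. □

Using $a=3$ and $u=1.8$ in every round already gives a leading constant below $12$. It is better to vary the parameters: an example added in round $j$ increases $x_i$ for all $i>j$, so $a_j$ should grow with $j$. Figure 1 defines step functions $a(t)$ and $u(t)$ on $[0,2.28)$. On this interval, put
$$X(t)=\int_0^ta(s)\,ds,\qquad G(t)=g(a(t),u(t)),\qquad H(t)=u(t)X(t).$$
For $t\ge2.28$, put $G(t)=H(t)=0$.

| Interval | $a$ | $u$ | $G$, rounded down | $X$ at right end | Integral of $H$ |
|---|---|---|---|---|---|
| $[0,\,0.17)$ | 1 | 4 | 0.5955 | 0.17 | 0.05780 |
| $[0.17,\,0.35)$ | 2 | 3 | 1.0890 | 0.53 | 0.18900 |
| $[0.35,\,0.65)$ | 2 | 2.25 | 1.0388 | 1.13 | 0.56025 |
| $[0.65,\,1.10)$ | 2 | 1.9 | 0.9894 | 2.03 | 1.35090 |
| $[1.10,\,1.67)$ | 3 | 1.8 | 1.2188 | 3.74 | 2.96001 |
| $[1.67,\,2.06)$ | 4 | 1.7 | 1.2998 | 5.30 | 2.99676 |
| $[2.06,\,2.28)$ | 8 | 1.6 | 1.4099 | 7.06 | 2.17536 |

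Figure 1: The parameters for Theorem 3. Each entry in the last column is exact. It equals $u$ times the length of the interval times the mean of the two end values of $X$.

Summing over the rows gives
$$\int_0^\infty G>2.5659>\ln13,\qquad\int_0^\infty H=10.29008<10.3 .\tag{7}$$
We use three more facts from the table.

- The upward jumps of $G$ on $(0,\infty)$ sum to less than $1$.
- The function $H$ is nondecreasing between its jumps. All its jumps are downward, and they sum to
$$0.17+0.3975+0.3955+0.203+0.374+0.53+11.296<14 .$$
- Every row satisfies $u(a+4)-4\le16$.

*Proof of Theorem 3.* Let $D=d+\frac12$, $L=\lceil2.28D\rceil$ and $t_j=(j-1)/D$. Then $t_L<2.28\le t_{L+1}$. For $j\in[L]$, put $a_j=a(t_j)$. Define $m_j$ and $k_j$ by Lemma 7 with $a=a_j$, $u=u(t_j)$ and $x=x_j=a_1+\dots+a_{j-1}$.

We first verify (1). On $[t_j,t_{j+1})$, the function $G$ exceeds $G(t_j)$ by at most the sum of its upward jumps inside that interval. Averaging over each interval and summing, we obtain from (7) that
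$$\sum_{j=1}^LG(t_j)\ge D\int_0^\infty G-1>\Big(d+\frac12\Big)\ln13-1>d\ln13 .$$
By Lemma 7, the product in (1) exceeds $13^d=z^{-d}$.

Next we bound the number of examples. Since $a(t)$ is nondecreasing, $x_j\le DX(t_j)$. Lemma 7 then gives $k_j\le DH(t_j)+16$. On $[t_j,t_{j+1})$, the function $H$ falls below $H(t_j)$ by at most the sum of its downward jumps inside that interval. Thus
$$\sum_{j=1}^LH(t_j)\le D\int_0^\infty H+14\le10.3D+14 .$$
It follows that
$$\sum_{j=1}^Lk_j\le D(10.3D+14)+16(2.28D+1)=10.3D^2+50.48D+16\le10.3\,(D+2.5)^2 .$$

By Lemma 4, every nonempty subclass of $\mathcal C$ contains a concept with a teaching set of size at most $10.3\,(d+3)^2$ in that subclass. Deleting such concepts one at a time proves the theorem. □

## 4 Conclusion and Open Problem

Let $f(d)$ be the largest recursive teaching dimension of a finite class of VC dimension $d$. Together with the lower bounds of [CLW26, HS26], Theorem 3 gives
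$$0<\liminf_{d\to\infty}\frac{f(d)}{d^2}\le\limsup_{d\to\infty}\frac{f(d)}{d^2}\le10.3 ,$$
where the previous upper bound was $39.3752$. We do not claim that our constant is optimal, and we leave the following question.

*Does $f(d)/d^2$ converge, and if so, to what value?*

For $d\le6$, the formula in Theorem 3 is weaker than the bound of [CCT16]. In particular, it does not address the problem raised there of determining $f(2)$.

## References

[AHHM21] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[B+26] Benevides et al. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[CCT16] X. Chen, Y. Cheng, and B. Tang. On the recursive teaching dimension of VC classes. In *NIPS*, 2016.

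[CLW26] Z. Chen, Y. Liang, and X. Wang. Quadratic lower bound for recursive teaching dimension of finite VC classes. arXiv:2612.20212, 2026.

[CPZ25] S. Compton, C. Pabbaraju, and N. Zhivotovskiy. Lower bounds for greedy teaching set constructions. arXiv:2505.03223, 2025.

[GK95] S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50, 1995.

[HS26] S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

[HWLW17] L. Hu, R. Wu, T. Li, and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. In *COLT*, 2017.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

[KSZ19] D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *ALT*, 2019.

[Kuh99] C. Kuhlmann. On teaching and learning intersection-closed concept classes. In *EuroCOLT*, 1999.

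[MSWY15] S. Moran, A. Shpilka, A. Wigderson, and A. Yehudayoff. Compressing and teaching for low VC-dimension. In *FOCS*, 2015.

[Paj85] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[SZ15] H. U. Simon and S. Zilles. Open problem: Recursive teaching dimension versus VC dimension. In *COLT*, 2015.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

[ZLHZ11] S. Zilles, S. Lange, R. Holte, and M. Zinkevich. Models of cooperative teaching and learning. *Journal of Machine Learning Research*, 12, 2011.
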